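# Certifying Robust Infeasibility by Set Containment: A Short Proof of Finite Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aßmann, Liers, Stingl and Vera showed that robust infeasibility of a polynomial system is detected at a finite level of a sum of squares hierarchy. The certificate is a polynomial that is nonnegative on the projection of the feasible region and has negative integral over the uncertainty set. We give a short proof of this theorem under the original hypotheses. The certificate is $q(1-q)^{2k}$ for a quadratic polynomial $q$, and one pointwise inequality bounds its integral. The required sum of squares representation, usually taken from Putinar's theorem, is derived from two polynomial identities by fixing one coordinate at a time. No approximation theorem, duality argument or maximality principle enters these steps.

## 1. Introduction

We consider a system of polynomial constraints in uncertain data $u\in\mathbb R^{n_1}$ and adjustable variables $x\in\mathbb R^{n_2}$. Let $\mathcal B$ be its set of solutions $(u,x)$. The system is *robust feasible* for an uncertainty set $\mathcal U$ if each $u\in\mathcal U$ admits a solution, that is, if

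$$\mathcal U\subseteq\operatorname{proj}_u(\mathcal B).\tag{1.1}$$

To refute (1.1) without computing the projection, Aßmann, Liers, Stingl and Vera [1] search for a polynomial $p(u)$ that has negative integral over $\mathcal U$ and a sum of squares proof of nonnegativity on $\mathcal B$. Their main theoretical result [1, Lemma 3.1 and Proposition 3.4] says that this search succeeds at a finite level of the Lasserre hierarchy [8] whenever (1.1) fails. Their proof locates a ball in $\mathcal U\setminus\operatorname{proj}_u(\mathcal B)$ and builds a sequence of polynomials adapted to an annulus around it. It then compares successive integrals in polar coordinates and ends with a density argument. Putinar's theorem [12] supplies the link to the hierarchy.

We simplify both the analytic and the algebraic part of this proof.

First, Lemma 3.1 turns a polynomial that is negative on part of $\mathcal U$ into one with negative integral. Its proof is a single inequality. Since the polynomial is only multiplied by a square, its sum of squares representation is preserved, and no density argument is needed.

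Second, Lemma 3.3 shows that any polynomial can be fixed to a suitable constant without making an Archimedean quadratic module contradictory. Using it $n_1+n_2+1$ times proves Putinar's theorem in a few lines, so we do not have to quote that theorem.

If the constraints include a ball constraint, the proof uses no outside result. The compactness hypothesis in [1] is formally weaker. We reduce it to the ball case in the standard way, by one application of the Krivine–Stengle Positivstellensatz.

The shortest alternative argument we know approximates the distance to $\operatorname{proj}_u(\mathcal B)$ by the Weierstrass theorem and then quotes Putinar's theorem. Magron, Henrion and Lasserre [10] combine polynomial approximation with Putinar's theorem in a similar way to approximate projections. One could also quote Lasserre [9, Theorem 3.2], who obtains an unspecified square multiplier with negative integral from the moment problem. These routes leave the work to the quoted theorems. Our explicit multiplier is borrowed from Schweighofer [14] and Averkov [2, Lemma 7], who use it for pointwise estimates. High powers of a radial polynomial already occur in [1].

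As for Putinar's theorem itself, the known proofs use functional analysis [12], pure states [4], Pólya's theorem [2, 14], or polynomial approximation on a simple set [5]. Closest to ours is the algebraic proof of Jacobi [6] in the form given by Marshall [11, Chapter 5]. It passes to a maximal proper module by Zorn's lemma, analyzes that module, and reads off a point from Dedekind cuts. It then removes a denominator by an iteration. We keep the cuts but take them in the given module, which makes the maximal module, its analysis and the iteration unnecessary. We have not found this shortcut in the literature.

Section 2 fixes the setting and gives an example. Section 3 contains the proof, and Section 4 closes with a summary.

## 2. Problem Description and Assumptions

Write $z=(u,x)\in\mathbb R^n$ with $n=n_1+n_2$, and let

$$\mathcal B=\{z\in\mathbb R^n\mid g_1(z)\ge0,\dots,g_m(z)\ge0\}$$

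with $g_j\in\mathbb R[z]$. An equation is represented by two inequalities. We denote Lebesgue measure by $\mu$.

### 2.1. Introductory Example: An Uncertain Interval

Let $\mathcal U=[0,1]$, $g_1=4u-1-x^2$ and $g_2=1-u$. The projection of $\mathcal B$ is $[1/4,1]$, so (1.1) fails. The polynomial $4u-1=g_1+x^2$ is visibly nonnegative on $\mathcal B$. It is negative on part of $\mathcal U$, but its integral is positive. A square factor shifts the weight to the negative part:

$$\int_0^1(4u-1)(1-u)^{2k}\,du=\frac{2-2k}{(2k+1)(2k+2)}.$$

Hence $k=2$ gives a certificate. The general proof follows the same pattern.

### 2.2. Quadratic Modules and the Hierarchy

A *quadratic module* is a set $M\subseteq\mathbb R[z]$ that contains $1$ and is closed under addition and under multiplication by squares. In particular, it is a convex cone containing the set $\Sigma$ of sums of squares. It is *proper* if $-1\notin M$, or equivalently if it contains no negative constant. It is *Archimedean* if for each $f\in\mathbb R[z]$ we have $C-f\in M$ for all sufficiently large constants $C$.

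With $g_0=1$, define

$$M_d[\mathcal B]=\Big\{\sum_{j=0}^m\sigma_jg_j\ \Big|\ \sigma_j\in\Sigma,\ \deg(\sigma_jg_j)\le2d\Big\},\qquad M[\mathcal B]=\bigcup_{d}M_d[\mathcal B].$$

Then $M[\mathcal B]$ is a quadratic module whose elements are nonnegative on $\mathcal B$. Level $d$ of the infeasibility method in [1] is the semidefinite program

$$\rho_d=\inf\Big\{\int_{\mathcal U}p\,d\mu\ \Big|\ p\in M_d[\mathcal B]\cap\mathbb R[u]\Big\}.\tag{2.1}$$

The condition $p\in\mathbb R[u]$ means that all coefficients of monomials involving $x$ vanish. The feasible sets are cones that grow with $d$. Thus $\rho_d\in\{0,-\infty\}$, and $\rho_d$ is nonincreasing.

**Assumption 2.1.**

(a) The set $\mathcal U$ is bounded and $\mathcal U=\operatorname{cl}(\operatorname{int}\mathcal U)$.

(b) There is $w\in M[\mathcal B]$ such that $\{z\mid w(z)\ge0\}$ is compact.

These are the hypotheses under which the result is derived in [1]. Part (a) comes from Lemma 3.1 and Proposition 3.3 there, and part (b) from Proposition 2.1. Part (b) implies that $\mathcal B$ is compact.

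The next lemma only restates (b) in its usual form. It is due to Schmüdgen [13]. For completeness we include the argument of Berr and Wörmann [3], following [2, Lemma 9]. It uses this case of the Krivine–Stengle Positivstellensatz [15], [11, Section 2.2]:

> If $\beta,w\in\mathbb R[z]$ and $\beta>0$ on $\{w\ge0\}$, then $s\beta=1+t$ for some $s,t\in\Sigma+\Sigma w$.

**Lemma 2.2.** *Under Assumption 2.1(b), the module $M[\mathcal B]$ is Archimedean.*

*Proof.* First let $M$ be any quadratic module containing $\beta=R-\|z\|^2$ for some $R>0$. Call $f$ *bounded* if $C-f^2\in M$ for some $C>0$. Constants and variables are bounded. By the identities

$$\begin{aligned}2C+2D-(f+h)^2&=2(C-f^2)+2(D-h^2)+(f-h)^2,\\ CD-f^2h^2&=D(C-f^2)+f^2(D-h^2),\end{aligned}$$

all polynomials are bounded. Since $C+1-2f=(C-f^2)+(1-f)^2$, the module $M$ is Archimedean. This settles the case of a ball constraint.

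In general, choose $R$ so that $\beta>0$ on $\{w\ge0\}$, and take $s,t\in M[\mathcal B]$ with $s\beta=1+t$. Then $1+t$ and $(1+t)\beta=s\beta^2$ lie in $M[\mathcal B]$. The first part gives $C-t\in\Sigma+\Sigma\beta$ for some $C>0$, so $(1+t)(C-t)\in M[\mathcal B]$. Therefore

$$R(1+C/2)^2-\|z\|^2=(1+t)\beta+t\|z\|^2+R(1+t)(C-t)+R(C/2-t)^2$$

lies in $M[\mathcal B]$, and the first part applies. ∎

## 3. Deciding Set Containment in the General Case

Subsection 3.1 treats the integral and Subsection 3.2 the sum of squares representation. They are combined in Subsection 3.3. A reader who accepts Putinar's theorem, as [1] does, can skip Lemma 2.2 and Subsection 3.2.

### 3.1. An Explicit Polynomial with Negative Integral

**Lemma 3.1.** *Let $\mathcal X\subseteq\mathbb R^{n_1}$ be bounded and measurable. Let $q\in\mathbb R[u]$ satisfy $q\le1$ on $\mathcal X$ and $q<0$ on a subset of $\mathcal X$ of positive measure. Then*

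$$\int_{\mathcal X}q(1-q)^{2k}\,d\mu<0\quad\text{for all sufficiently large }k\in\mathbb N.$$

*Proof.* Where $0\le q\le1$, the integrand is at most $1$. Where $q<0$, Bernoulli's inequality gives $(1-q)^{2k}\ge2k|q|$, so the integrand is at most $-2kq^2$. Hence

$$\int_{\mathcal X}q(1-q)^{2k}\,d\mu\ \le\ \mu(\mathcal X)-2k\int_{\mathcal X\cap\{q<0\}}q^2\,d\mu,\tag{3.1}$$

and the last integral is positive. ∎

This already gives the separation lemma [1, Lemma 3.1], without its assumption that the second set is bounded.

**Corollary 3.2.** *Let $\mathcal X,\mathcal Y\subseteq\mathbb R^{n_1}$ with $\mathcal X$ bounded and measurable. If $\mathcal X\setminus\mathcal Y$ contains an open ball, then some polynomial is nonnegative on $\mathcal Y$ and has negative integral over $\mathcal X$.*

*Proof.* Let the ball have center $a$ and radius $r$. Apply Lemma 3.1 to $q=c(\|u-a\|^2-r^2)$ with small $c>0$, noting that $q\ge0$ on $\mathcal Y$. ∎

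### 3.2. A Coordinate-Fixing Approach for Certifying Positivity

Let $\tau$ be the best lower bound on $f$ that a module can certify. The next lemma says that imposing the equation $f=\tau$ creates no contradiction, because a contradiction would yield a better bound.

**Lemma 3.3.** *Let $M$ be a proper Archimedean quadratic module and let $f\in\mathbb R[z]$. Then*

$$\tau=\sup\{t\in\mathbb R\mid f-t\in M\}$$

*is finite, and $M+(f-\tau)\mathbb R[z]$ is a proper Archimedean quadratic module.*

*Proof.* Choose $D$ with $D\pm f\in M$. Then $\tau\ge-D$. If $f-t\in M$, then $D-t\in M$ and so $t\le D$. Thus $\tau$ is finite, and $y=f-\tau$ satisfies

$$y+\delta\in M\quad\text{and}\quad y-\delta\notin M\qquad\text{for all }\delta>0.\tag{3.2}$$

The set $M+y\,\mathbb R[z]$ is a quadratic module containing $M$, so it is Archimedean. Suppose it contains $-1$. Then $yh-1\in M$ for some polynomial $h$. Choose $C\ge1$ with $C-h^2\in M$ and $C-y\in M$, and let $0<\delta<C^{-2}$. The identities

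$$y^2-\frac1C=\frac{(Cy-h)^2+(C-h^2)+2C(yh-1)}{C^2},\tag{3.3}$$

$$(y+\delta)(C-y)=\frac{(C-y)^2(y+\delta)+(y+\delta)^2(C-y)}{C+\delta}\tag{3.4}$$

show that both left-hand sides lie in $M$. When we add them, $y^2$ cancels:

$$(C-\delta)\,y-\Big(\frac1C-C\delta\Big)\in M.$$

Both constants in parentheses are positive, so dividing by $C-\delta$ contradicts (3.2). ∎

Identity (3.4) is the standard way of multiplying two elements of a quadratic module whose sum is a positive constant. We now use the lemma to fix $f$ and then each coordinate.

**Proposition 3.4** (Putinar [12])**.** *Suppose that $M[\mathcal B]$ is Archimedean and that $f\in\mathbb R[z]$ is positive on $\mathcal B$. Then $f\in M[\mathcal B]$.*

*Proof.* Write $M=M[\mathcal B]$ and suppose $f\notin M$. Then $M$ is proper, since otherwise $f=(f+C)+C\cdot(-1)\in M$ for large $C$. Also, the number $\tau$ of Lemma 3.3 satisfies $\tau\le0$, again because $f\notin M$.

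Apply Lemma 3.3 to $f,z_1,\dots,z_n$ in turn, each time with the module just obtained. This yields a point $\hat z\in\mathbb R^n$ and a proper quadratic module

$$M'=M+(f-\tau)\mathbb R[z]+\sum_{i=1}^n(z_i-\hat z_i)\mathbb R[z].$$

For every polynomial $h$, the difference $h(\hat z)-h$ lies in the last sum. So if $h\in M'$, then the constant $h(\hat z)$ lies in $M'$, and hence $h(\hat z)\ge0$. Taking $h=g_1,\dots,g_m$ shows that $\hat z\in\mathcal B$. Taking $h=\tau-f$ gives $f(\hat z)\le\tau\le0$, a contradiction. ∎

### 3.3. Certifying Infeasibility at a Finite Level

**Theorem 3.5** (Aßmann, Liers, Stingl and Vera [1])**.** *Under Assumption 2.1,*

$$\mathcal U\not\subseteq\operatorname{proj}_u(\mathcal B)\iff\rho_d=-\infty\ \text{ for some }d\in\mathbb N.$$

*Proof.* "$\Rightarrow$": Pick $a\in\mathcal U\setminus\operatorname{proj}_u(\mathcal B)$. The projection is compact and $\mathcal U$ is bounded. Hence, for small $r,c>0$, the polynomial

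$$q=c\,(\|u-a\|^2-r^2)$$

is positive on $\mathcal B$ and at most $1$ on $\mathcal U$. By Lemma 2.2 and Proposition 3.4, $q\in M_{d_0}[\mathcal B]$ for some $d_0$. Since $(1-q)^{2k}$ is a square of degree $4k$,

$$p=q(1-q)^{2k}\in M_{d_0+2k}[\mathcal B]\cap\mathbb R[u].$$

Because $a\in\operatorname{cl}(\operatorname{int}\mathcal U)$, the open ball $\{q<0\}$ meets $\operatorname{int}\mathcal U$, and so it meets $\mathcal U$ in positive measure. By Lemma 3.1, $\int_{\mathcal U}p\,d\mu<0$ for large $k$. Scaling $p$ gives $\rho_{d_0+2k}=-\infty$.

"$\Leftarrow$": Every $p$ that is feasible for (2.1) is nonnegative on $\mathcal B$ and independent of $x$. It is therefore nonnegative on $\operatorname{proj}_u(\mathcal B)$. If its integral over $\mathcal U$ is negative, (1.1) fails. ∎

**Remark 3.6.** Assumption 2.1(b) is not repeated in the statement of [1, Proposition 3.4], but compactness of $\mathcal B$ cannot replace it. A familiar example of the type studied in [7] shows this. The constraints $g_1=x_1$, $g_2=x_2$, $g_3=-1-x_1x_2$ give $\mathcal B=\emptyset$. Suppose $p(u)=\sum_{j=0}^3\sigma_jg_j$ with $\sigma_j\in\Sigma$, and fix $u$. The lexicographically leading monomials of the nonzero summands have different exponent vectors modulo $2$, so the largest cannot cancel. As the sum is constant in $x$, the summands with $j\ge1$ vanish, and $p(u)\ge0$. Thus $\rho_d=0$ at every level, although (1.1) fails for each nonempty $\mathcal U$.

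### 3.4. Certifying Feasibility

Proposition 3.4 also covers the feasibility method of [1]. There the constraints are split into equations $G(u,x)=0$ and inequalities $H_i(u,x)\ge0$. The equations are assumed to have exactly one solution $x(u)$ for each $u\in\mathcal U$. Let

$$\mathcal G_{\mathcal U}=\{(u,x)\mid u\in\mathcal U,\ G(u,x)=0\}.$$

**Corollary 3.7.** *In this situation, (1.1) holds if and only if every $H_i$ is nonnegative on $\mathcal G_{\mathcal U}$. If $\mathcal G_{\mathcal U}$ has a polynomial description satisfying Assumption 2.1(b), this is equivalent to $H_i+\varepsilon\in M[\mathcal G_{\mathcal U}]$ for all $i$ and all $\varepsilon>0$.*

*Proof.* By uniqueness, a point $u\in\mathcal U$ lies in $\operatorname{proj}_u(\mathcal B)$ exactly when $H_i(u,x(u))\ge0$ for all $i$. This is the first claim, observed in [1, Lemma 3.7]. If $H_i\ge0$ on $\mathcal G_{\mathcal U}$, then Lemma 2.2 and Proposition 3.4 give $H_i+\varepsilon\in M[\mathcal G_{\mathcal U}]$. For the converse, evaluate on $\mathcal G_{\mathcal U}$ and let $\varepsilon\to0$. ∎

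## 4. Concluding Remarks

Once the compactness hypothesis is in Archimedean form, finite convergence of the infeasibility method rests on the inequality (3.1) and the identities (3.3) and (3.4). The identities represent a quadratic polynomial $q$ that cuts off one infeasible scenario. The inequality shows that $q$ times an explicit square has negative integral.

The proof also splits the required level into two parts. By (3.1), level $d_0+2k$ suffices as soon as

$$2k\int_{\mathcal U\cap\{q<0\}}q^2\,d\mu>\mu(\mathcal U).$$

Here $k$ depends only on $\mathcal U$ and $q$, while $d_0$ is the level needed to represent $q$. Our argument gives no bound on $d_0$. Such bounds are the subject of effective versions of Putinar's theorem; see [5, 16].
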